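# How Much of a Public State Does a Value Function Need? Tight Flow Bounds for Zero-Sum Imperfect-Information Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Kovařík et al. proved that the exact optimal value of a history can depend on the reach probability of any other history in its common-knowledge public state. Their theorem does not say how large this dependence is, or whether it survives approximate solving. We answer both questions for every trunk, with upper and lower bounds that match up to absolute constants in the accuracy parameters. If each information set below the trunk may have regret $\epsilon$, the unavoidable change in a value is described by a flow on the public state that leaks at rate $\Theta(\epsilon)$. This characterizes the approximately sufficient statistics among arbitrary functions of the trunk strategy. If only exploitability is controlled, the dependence disappears at a threshold given by a minimum cut. None of the bounds involves the size or depth of the game below the trunk.

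## 1 Introduction

Depth-limited solvers replace the lower part of a game by a value function. With imperfect information, this function also needs to know how likely the different histories at the depth limit are. These probabilities form the *range*. Passing the range over a whole public state is practical in poker [2], but not in games such as dark chess [3].

Kovařík, Seitz, Lisý, Rudolf, Sun and Ha [1] showed that nothing smaller works in general. Their public state minimality theorem takes two histories $h_0,g$ of a common-knowledge public state. It constructs a game in which making $g$ unreachable changes the equilibrium value of $h_0$.

This conclusion only says that two numbers differ, and it concerns exact equilibria. Value functions used in practice come from approximate solutions and are themselves approximated. Can the change be large? Can a slightly suboptimal solver ignore $g$? And what if the range is compressed in some way other than by dropping an entry?

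### 1.1 Outline and Contributions

Sections 2 and 3 introduce the setting and a network associated with two ranges. Section 4 contains the results:

1. We determine how much a change of range can force a value to move when regret $\epsilon$ is allowed at each information set (**Theorem 1**).
2. We deduce the worst-case accuracy attainable from an arbitrary statistic of the trunk strategy (**Corollary 4.2**).
3. We show that the effect of a change decays exponentially with distance, at the optimal rate $\Theta(\epsilon)$ (**Proposition 4.3**).
4. We determine the exploitability at which a change of range can be ignored entirely (**Theorem 2**).

Section 5 discusses related work and limitations. The proofs are in Appendix A.

### 1.2 Novelty of the Theoretical Contribution

Section 2 follows [1]. To our knowledge, the influence parameter of Section 3 and the quantitative results of Section 4 are new. They extend the necessity statement of [1] from a nonzero difference to one of optimal order, from exact to approximate solutions, and from one deleted entry to arbitrary statistics. They also supply matching sufficiency statements. Section 5.1 credits the proof techniques we borrow.

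## 2 Extensive-Form Games

All games are finite, two-player and zero-sum, with perfect recall and utilities in $[-1,1]$. As in [1], both players have information sets (infosets) at every history.

Fix a **trunk** $\mathcal T$, that is, a set of non-terminal histories closed under parents and public states. Fix also a public state $S$ among the leaves just below $\mathcal T$. A **game over $\mathcal T$** is any game with this trunk, including its chance probabilities, its leaves and the infosets on them. Play from the leaves onwards is arbitrary. Only play below $S$ will matter.

The **range** of a trunk strategy profile is the vector $\mu=(\mu(h))_{h\in S}$ of reach probabilities, called the joint range in [1]. We write $\mu(H)=\sum_{h\in H}\mu(h)$ and $\mu(h|I)=\mu(h)/\mu(I)$. An **extension at $\mu$** is a full profile $\sigma$ extending the trunk profile, and $v^\sigma(h)$ is player 1's expected utility from $h$. Total variation distance is denoted by $\mathrm{TV}$.

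Let $\mathcal J$ be the set of both players' infosets in $S$, each labelled by its owner. We view each $h\in S$ as an edge joining its two infosets. This bipartite multigraph is connected exactly when $S$ is a **common-knowledge** public state. For $A\subset\mathcal J$, let $\partial A$ be the set of histories with exactly one infoset in $A$. A **chain** of length $d$ is a sequence $h_0,\dots,h_d$ in which consecutive histories share an infoset. The length of a shortest chain from $h$ to $g$ is $\mathrm{dist}(h,g)$.

We say that $\mu$ **deletes $g$ from $\nu$** if $\nu$ is positive, $\mu(g)=0$, and $\mu=\nu$ elsewhere. This is the situation of the minimality theorem [1, Theorem 5].

## 3 Key Concepts

### 3.1 Approximately Optimal Extensions

The **regret** $\mathrm{reg}^\sigma(I)$ at a reachable infoset $I$ is the most its owner can gain, conditionally on $I$, by changing strategy at and below $I$.

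**Definition 3.1 (Approximate optimality).** An extension $\sigma$ at $\mu$ is **$\epsilon$-optimal** if its regret is at most $\epsilon$ at every reachable infoset in or below $S$. Its **gap** is
$$\mathrm{gap}_\mu(\sigma)=\sum_{I\in\mathcal J}\mu(I)\,\mathrm{reg}^\sigma(I).$$

Both $0$-optimality and zero gap are equivalent to reachable optimality on $S$ in the sense of [1]. Such extensions exist: take an equilibrium of the game with the trunk profile frozen.

The first notion imposes the condition of [1], with tolerance $\epsilon$, at this depth limit and all later ones. The second is twice the contribution of $S$ to exploitability in the frozen game.

### 3.2 A Public State as a Network

Let $\mu,\nu$ be ranges. For a history $h$ reached under both, its **uncertainty** is
$$\theta(h)=1-\min_{I\ni h}\min\{\mu(h|I),\nu(h|I)\}.$$
It is small only if both players are nearly sure of $h$ under both ranges.

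Think of $t\in[0,1]^S$ as a chance move that keeps each history $h$ with probability $t(h)$. The retained mass is $w=t\mu$, multiplied entrywise. The **discrepancy** at $I$ measures how far the retained ranges are from being proportional:
$$\Delta_t(I)=\min_{r\ge0}\sum_{h\in I}t(h)\,|\mu(h)-r\nu(h)|.$$

**Definition 3.2 (Influence).** For $\gamma\in(0,1]$, the vector $t$ is **$\gamma$-feasible** if
$$\gamma\sum_{I\in A}w(I)\le w(\partial A)+\sum_{I\in A}\Delta_t(I)\qquad\text{for all }A\subset\mathcal J.\tag{1}$$
The **exposure** of $h$ and the **influence** on $h$ are
$$\tau_\gamma(h)=\max\{t(h): t\text{ is }\gamma\text{-feasible}\},\qquad \Lambda_\gamma(h)=\min\{\theta(h),\tau_\gamma(h)\}.$$

By the supply–demand form of the max-flow min-cut theorem [4], condition (1) holds exactly when the following flow exists:

- each history $h$ carries at most $w(h)$, in either direction;
- each infoset $I$ supplies at most $\Delta_t(I)$;
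- each infoset $I$ consumes $\gamma w(I)$.

Thus disagreement between the ranges produces flow, and flow leaks at every infoset it crosses. The minimum defining $\Delta_t(I)$ is attained at $0$ or at one of the ratios $\mu(h)/\nu(h)$. Hence $\tau_\gamma(h)$ is the value of a linear program of size polynomial in $|S|$.

## 4 Theory

### 4.1 Influence under Bounded Regret

Our main result says that the influence is the amount by which a game can force a value to move.

**Theorem 1 (Quantitative public state minimality).** *Let $\mu,\nu$ be ranges with $\operatorname{supp}\mu\subset\operatorname{supp}\nu$.*

*(i) Let $\epsilon\in(0,1]$. In every game over $\mathcal T$, and for every $0$-optimal extension $\sigma^0$ at $\nu$, there is an $\epsilon$-optimal extension $\sigma$ at $\mu$ with*
$$|v^\sigma(h)-v^{\sigma^0}(h)|\le 6\,\Lambda_{\epsilon/9}(h)\qquad\text{for all }h\in\operatorname{supp}\mu.$$

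*(ii) Let $\gamma\in(0,1]$ and $h_0\in\operatorname{supp}\mu$. There is a game over $\mathcal T$ such that, for $0\le\epsilon\le10^{-6}\gamma$, all $\epsilon$-optimal extensions $\sigma$ at $\mu$ and $\sigma'$ at $\nu$ satisfy*
$$|v^\sigma(h_0)-v^{\sigma'}(h_0)|\ge\Lambda_\gamma(h_0)/500.$$
*Below the trunk, this game has one chance move followed by at most one binary decision per player.*

In (i), a single extension meets the bound at all histories at once. To obtain it, we penalize the players slightly for departing from $\sigma^0$. The remaining departures form a feasible $t$. The zero-sum assumption enters as conservation of flow: the interaction terms at the two ends of a history cancel.

For (ii), we split a feasible flow into paths. Along each path, we place a chain of matching pennies games with geometrically growing probabilities.

### 4.2 Approximately Sufficient Statistics

Consider any family of trunk profiles that reach every history of $S$. A **statistic** is an arbitrary function $s$ on this family. Examples are a subset of the range, a rounded range, or a learned embedding.

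**Definition 4.1 (Approximate sufficiency).** Let $\emptyset\ne Z\subset S$. In a given game, $s$ is **$(\epsilon,\eta)$-sufficient on $Z$** if there is a function $\tilde v$ such that every profile $\sigma^{\mathcal T}$ in the family has an $\epsilon$-optimal extension $\sigma$ with
$$|\tilde v(h,s(\sigma^{\mathcal T}))-v^\sigma(h)|\le\eta\qquad\text{for all }h\in Z.$$
Let $\eta_\epsilon(s,Z)$ be the infimum of those $\eta$ for which this holds in every game over $\mathcal T$.

Let $\Lambda_\gamma(s,Z)$ be the supremum of $\Lambda_\gamma(h)$ over $h\in Z$ and over pairs of profiles with the same statistic.

**Corollary 4.2 (Characterization of sufficient statistics).** *For $0<\epsilon\le10^{-6}$,*
$$\tfrac1{1000}\,\Lambda_{10^6\epsilon}(s,Z)\ \le\ \eta_\epsilon(s,Z)\ \le\ 6\,\Lambda_{\epsilon/9}(s,Z).$$
*If $S$ is a common-knowledge public state, then $s$ is $(0,0)$-sufficient on $Z$ in every game if and only if it determines the normalized range $\mu/\mu(S)$.*

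The sufficiency of the normalized range is due to [1]. The corollary shows that, among all statistics, it is minimal even for evaluating a single history.

### 4.3 Decay with Distance

**Proposition 4.3 (Exponential decay).** *(i) For all ranges $\mu,\nu$ with $\mu(h_0)>0$,*
$$\tau_\gamma(h_0)\le\frac{6}{\gamma\,\mu(h_0)}\sum_{g\in S}e^{-\gamma\,\mathrm{dist}(h_0,g)}\,|\mu(g)-\nu(g)|.$$

*(ii) Suppose that $\mu$ deletes $g\neq h_0$ from $\nu$, that $h_0,\dots,h_d=g$ is a shortest chain, and that $\gamma\le1/4$. Then*
$$\tau_\gamma(h_0)\ge\min_{0\le j\le d}\frac{\nu(h_j)}{\nu(h_0)}(1+8\gamma)^{-j}.$$

For example, let $\nu$ be uniform and $\epsilon$ small. By Theorem 1, deleting a history at distance $d\ge C\epsilon^{-1}\log(1/\epsilon)$ forces a worst-case change of $e^{-\Theta(\epsilon d)}$. All constants here are absolute, whatever the shape of the public state.

In contrast, suppose that $\nu(h_j)\ge3^j\nu(h_0)$ along the chain. Then a constant change can be forced at a constant $\epsilon$, however distant $g$ is.

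### 4.4 Influence under Bounded Exploitability

When only the gap is controlled, the relevant flow does not leak. For arbitrary ranges $\mu,\nu$, put
$$c(h)=\min\{\mu(h),\nu(h)\},\qquad m(I)=\min\{\mu(I),\nu(I)\},\qquad \delta(I)=\mathrm{TV}\big(\mu(\cdot|I),\nu(\cdot|I)\big),$$
with $\delta(I)=0$ if $m(I)=0$. Define
$$\mathrm{cost}(A)=c(\partial A)+\sum_{I\in A}m(I)\delta(I).$$
Let $\kappa(h_0)$ be the least cost of a set containing both infosets of $h_0$.

**Theorem 2 (Min-cut threshold).** *Let $\mu(h_0),\nu(h_0)>0$ and $\kappa=\kappa(h_0)$.*

*(i) Every game over $\mathcal T$ has extensions at $\mu$ and at $\nu$ that have gaps at most $4\kappa$ and give $h_0$ the same value.*

*(ii) If $\kappa>0$, there is a game over $\mathcal T$ in which all extensions $\sigma$ at $\mu$ and $\sigma'$ at $\nu$ with gaps at most $\kappa/532$ satisfy*
$$|v^\sigma(h_0)-v^{\sigma'}(h_0)|\ge\theta(h_0)/14.$$
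*Below the trunk, this game is a single simultaneous binary move.*

This threshold also extends from pairs to statistics. Let $\kappa(s)$ be the supremum of $\kappa(h_0)$ over pairs of profiles with the same statistic.

**Corollary 4.4 (Statistics for one history).** *In every game over $\mathcal T$, each profile in the family can be extended with gap at most $4\kappa(s)$ so that the value of $h_0$ depends only on $s$. In some game, this is impossible with a given gap bound below $\kappa(s)/532$.*

Finally, we return to the situation of [1]. Let $\mathrm{cut}(h_0,g)$ be the least $\nu$-mass of a subset of $S\setminus\{h_0\}$ that meets every chain from $h_0$ to $g$. The subset $\{g\}$ is allowed.

**Corollary 4.5 (Deleting one history).** *Let $S$ be a common-knowledge public state, and let $\mu$ delete $g\ne h_0$ from $\nu$. Then $\kappa(h_0)>0$ and $\theta(h_0)>0$. If $h_0$ and $g$ share no infoset, then*
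$$\tfrac12\,\mathrm{cut}(h_0,g)\le\kappa(h_0)\le2\,\mathrm{cut}(h_0,g).$$

Under the hypotheses of the minimality theorem, there is therefore a game in which *every* equilibrium at $\mu$ differs from *every* equilibrium at $\nu$ by at least $\theta(h_0)/14$ at $h_0$. This replaces the uniqueness of equilibria used in [1]. The jump stays this large however distant or unlikely $g$ is. The cut determines how accurately one must solve the game to be forced to see it.

## 5 Discussion

### 5.1 Related Work

The closest result is the minimality theorem of [1], whose chain of matching pennies games is the starting point of our lower bounds. Wiggers et al. [5] gave exact sufficient statistics for zero-sum games. Kao and Subramanian [6] gave sufficient conditions for approximate compression in cooperative problems. Zhang and Sandholm [3] solve subgames using only low-order knowledge. They study the safety of that procedure rather than the context needed for a prescribed accuracy.

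The spread of incentives along chains of infosets goes back to Rubinstein [7]. In general-sum games, continuity of equilibrium outcomes is characterized through approximate common knowledge [8, 9, 10]. Those proofs hold strategies fixed on a set and re-solve elsewhere, an idea we adapt for Theorem 2(i). For zero-sum games, Gensbittel, Pęski and Renault [11] characterize the largest change in the *overall* value between two information structures. Our results concern individual histories, whose values can jump while the overall value barely moves.

Several techniques are borrowed:

- The penalty in Theorem 1(i) is in the spirit of Ekeland's variational principle [12].
- Inequality (2) is a form of the cut-and-paste property of communication protocols [13].
- Lemma A.1 is the familiar bet between different beliefs; see [14].
- Proposition 4.3(i) uses exponential weights in the manner of Combes and Thomas [15]. Decay of sensitivity is also known for strongly convex network optimization [16].

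### 5.2 Conclusion

Connectivity of a public state decides whether one reach probability can affect another history's value. Flows through the public state decide how much, and at which accuracy.

Three limitations remain. First, the constants are large and we have not optimized them. Second, Theorem 1(ii) uses the regret bound at infosets below $S$. If regret is bounded only on $S$ itself, Theorems 1(i) and 2(ii) still give upper and lower bounds, but these need not match. Third, Corollary 4.2 uses one statistic for all of $Z$. We do not characterize the case where each history has its own statistic and all values must come from one extension.

## Appendix A. Proofs

For $I\in\mathcal J$, let $x_I$ be the owner's strategy at and below $I$, in sequence form [17]. It ranges over a polytope, and by perfect recall the different $x_I$ can be chosen independently.

If $h$ has infosets $I,J$, let $Q_h(x_I,x_J)$ be the distribution of the terminal node reached from $h$. The probability of each node is a product of a chance factor, a coordinate of $x_I$, and a coordinate of $x_J$. Let $u_{I,h}(x_I,x_J)$ be the resulting expected utility of the owner of $I$. In sums over $h\in I$, the letter $J$ denotes the other infoset of $h$.

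We twice use Nash's theorem [18] in the following form: finitely many agents, with polytopes as strategy sets and multi-affine payoffs, have an equilibrium.

### A.1 Proof of Theorem 1(i)

Let $x^0$ describe $\sigma^0$. For a profile $x$, put
$$D_{I,h}=\mathrm{TV}\big(Q_h(x_I,x_J),Q_h(x_I^0,x_J)\big),\qquad D_h=D_{I,h}+D_{J,h}.$$

**Step 1: unilateral changes control the joint change.** Write $Q=Q_h(x_I,x_J)$ and $Q^0=Q_h(x^0_I,x^0_J)$. On the support of $Q$, let $r_1=Q_h(x_I^0,x_J)/Q$ and $r_2=Q_h(x_I,x_J^0)/Q$. The product form gives $Q^0/Q=r_1r_2$. Therefore
$$\mathrm{TV}(Q,Q^0)=\mathbf E_Q(1-r_1r_2)_+\le\mathbf E_Q(1-r_1)_++\mathbf E_Q(1-r_2)_+=D_h.\tag{2}$$

**Step 2: the extension.** Consider an auxiliary game with two kinds of agents.

- For each pair $h\in I$, a referee chooses a function $\varphi_{I,h}$ from the terminal nodes below $h$ to $[0,1]$. It maximizes $\langle\varphi_{I,h},\,Q_h(x_I,x_J)-Q_h(x^0_I,x_J)\rangle$.
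- For each $I$, an agent chooses $x_I$ to maximize
$$\sum_{h\in I}\mu(h)\big[u_{I,h}(x_I,x_J)-\epsilon\langle\varphi_{I,h},Q_h(x_I,x_J)\rangle\big].$$

Take an equilibrium, and let $\sigma$ be the extension given by $x$. Each agent is exactly optimal for terminal utilities lowered by amounts in $[0,\epsilon]$. It is then also conditionally optimal for those utilities at each of its reachable infosets. Hence $\sigma$ is $\epsilon$-optimal.

Each referee obtains $D_{I,h}$. Since agent $I$ does not gain by switching to $x_I^0$,
$$\sum_{h\in I}\mu(h)\big[u_{I,h}(x_I,x_J)-u_{I,h}(x^0_I,x_J)\big]\ge\epsilon\sum_{h\in I}\mu(h)D_{I,h}.\tag{3}$$

**Step 3: a feasible vector.** Let $t(h)=\min\{1,D_h\}$ and $w=t\mu$. Write the bracket in (3) as $\beta_{I,h}+\psi_{I,h}$, where
$$\begin{aligned}
\beta_{I,h}&=u_{I,h}(x_I,x_J^0)-u_{I,h}(x_I^0,x_J^0),\\
\psi_{I,h}&=u_{I,h}(x_I,x_J)-u_{I,h}(x_I^0,x_J)-u_{I,h}(x_I,x_J^0)+u_{I,h}(x_I^0,x_J^0).
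\end{aligned}$$
As the game is zero-sum, $\psi_{J,h}=-\psi_{I,h}$.

Expected utilities differ by at most twice the total variation distance. So (2) gives
$$|\beta_{I,h}|\le2(D_{J,h}+D_h),\qquad |\psi_{I,h}|\le2(D_{I,h}+D_{J,h}+D_h).$$
Both quantities are also at most $4$ in absolute value, hence at most $4t(h)$.

Optimality of $\sigma^0$ at $\nu$ gives
$$\sum_{h\in I}\nu(h)\beta_{I,h}\le0.\tag{4}$$
Thus $\sum_{h\in I}\mu(h)\beta_{I,h}\le\sum_{h\in I}(\mu(h)-r\nu(h))\beta_{I,h}$ for every $r\ge0$. Choosing the best $r$ bounds the left side by $4\Delta_t(I)$.

Now sum (3) over $I\in A$. Let $E(A)$ be the set of histories with both infosets in $A$. The $\psi$-terms cancel on $E(A)$, so
$$\epsilon\,w(E(A))\le4w(\partial A)+4\sum_{I\in A}\Delta_t(I).$$
Since $\sum_{I\in A}w(I)=2w(E(A))+w(\partial A)$ and $\epsilon\le1$, the vector $t$ is $(\epsilon/9)$-feasible. By (2),
$$|v^\sigma(h)-v^{\sigma^0}(h)|\le2t(h)\le2\tau_{\epsilon/9}(h).$$

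**Step 4: the bound by uncertainty.** Fix $h\in\operatorname{supp}\mu$ with infosets $I,J$, and let $\theta=\theta(h)<1$. Isolate the term of $h$ in (3) at $I$ and in (4) at $J$, bounding all other utility differences by $2$. This gives
$$u_{I,h}(x_I,x_J)\ge u_{I,h}(x_I^0,x_J)-\frac{2\theta}{1-\theta}\ge u_{I,h}(x_I^0,x_J^0)-\frac{4\theta}{1-\theta}.$$
Exchanging $I$ and $J$ bounds the change in the other direction. The value of $h$ therefore moves by at most $\min\{2,4\theta/(1-\theta)\}\le6\theta$. ∎

### A.2 Proof of Theorem 1(ii)

**Lemma A.1 (Betting on a difference in beliefs).** *Let $p,p'$ be distributions on a finite set, with $\mathrm{TV}(p,p')=\delta$. There is a function $b$ with*
$$\mathbf E_pb=\delta/2,\qquad\mathbf E_{p'}b=-\delta/2,\qquad|b(z)|\le1-\min\{p(z),p'(z)\}.$$

*Proof.* Take $E=\{p>p'\}$ and $b=\mathbf 1_E-(p(E)+p'(E))/2$. ∎

Write $\theta=\theta(h_0)$ and $\Lambda=\Lambda_\gamma(h_0)$. We may assume $\Lambda>0$. Let $I_0$ be an infoset of $h_0$ that minimizes $\mu(h_0|I_0)$, and put $\theta_\mu=1-\mu(h_0|I_0)$.

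**Step 0: the case $\theta_\mu<\theta/4$.** Here some $I\ni h_0$ has $\nu(h_0|I)=1-\theta$ and $\mu(h_0|I)\ge1-\theta/4$. Let chance give its owner a move with probability $\theta$ at $h_0$, and with probability $1$ elsewhere in $I$. The owner chooses $a\in\{\pm1\}$ and receives $a(\mathbf 1_{h=h_0}-5/8)$. All other utilities are zero.

When moving, the owner assigns $h_0$ probability at least $3/4$ under $\mu$ and at most $1/2$ under $\nu$. For $\epsilon\le1/16$, the mean action is therefore at least $1/2$ under $\mu$ and at most $-1/2$ under $\nu$. The values of $h_0$ differ by at least $3\theta/8$, as required.

From now on, assume $\theta_\mu\ge\theta/4$. Condition (1) is preserved by scaling $t$ down. We can thus fix a $\gamma$-feasible $t$ with
$$\tau:=t(h_0)=\min\{\tau_\gamma(h_0),\theta_\mu\}\ge\Lambda/4.$$
Put $w=t\mu$, $\rho=1+\gamma/4$, $X=\gamma w(h_0)/4$ and $K=1000$.

**Step 1: paths.** Take a flow as described after Definition 3.2, and cancel its directed cycles. Discard the supply of every $I$ with $\Delta_t(I)<\gamma w(I)/2$. The remaining supplies $y(I)\le\Delta_t(I)$ satisfy $\mathrm{in}(I)+y(I)-\mathrm{out}(I)\ge\gamma w(I)/2$. Since $\mathrm{out}(I)\le w(I)$,
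$$\mathrm{in}(I)+y(I)\ge\rho\,\mathrm{out}(I)+\gamma w(I)/4.\tag{5}$$

Place a request of size $X$ at $I_0$. Divide each request at an infoset among its supply and its incoming edges, in proportion to the amounts they provide. A part assigned to an edge becomes a request $\rho$ times as large at the other end of that edge.

We claim that the total request at any $I$ is at most $\mathrm{in}(I)+y(I)$. If this holds downstream of $I$, each edge leaving $I$ is assigned at most its flow. The total request at $I$ is then at most $\rho\,\mathrm{out}(I)+X\mathbf 1_{I=I_0}$, and (5) completes the induction.

The flow is acyclic, so the process ends. It yields finitely many simple paths $\pi=(I_0,e_1,I_1,\dots,e_k,I_k)$, with $k=k(\pi)\ge0$, and positive weights $\lambda_\pi$ summing to one. Path $\pi$ uses $X\lambda_\pi\rho^{j-1}$ of the edge $e_j$ and $X\lambda_\pi\rho^k$ of the supply of $I_k$. In total, each $h$ is used at most $w(h)$ and each supply at most $\Delta_t(I)$. Moreover, $\Delta_t(I_k)$ is positive and at least $\gamma w(I_k)/2$.

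**Step 2: the game.** At each history of $S$, chance draws at most one *ticket*. Each path $\pi$ contributes the following tickets.

| Ticket | Drawn at | Probability | Active players |
|---|---|---|---|
| link $j$, for $1\le j\le k$ | $e_j$ | $X\lambda_\pi\rho^{j-1}/(K\mu(e_j))$ | both |
| source | each $h\in I_k$ | $t(h)X\lambda_\pi\rho^k/(K\Delta_t(I_k))$ | owner of $I_k$ |
| probe | $h_0$ | $\lambda_\pi\tau/2$ | owner of $I_0$ |
| probe | each $h\in I_0\setminus\{h_0\}$ | $\lambda_\pi\tau\mu(h_0)/(2\mu(I_0\setminus\{h_0\}))$ | owner of $I_0$ |

At any $h$, links and sources have total probability at most $3t(h)/K$. Probes have total probability at most $1/2$, because $\tau\le\theta_\mu$. With the remaining probability, the game ends with utility zero.

An active player learns $\pi$, but not the kind of ticket, and chooses an action in $\{\pm1\}$ without seeing the opponent's action. An inactive player has no choice. The decision infosets are thus the pairs $(\pi,j)$, lying below $I_j$. The infoset $(\pi,j)$ contains links $j$ and $j+1$ when they exist, the sources if $j=k$, and the probes if $j=0$.

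Each $(\pi,j)$ is reachable under $\mu$, and hence under $\nu$. Let $\delta_j$ and $b_j$ be given by Lemma A.1 for its $\mu$-belief $p$ and its $\nu$-belief $p'$. Write $a_j$ for the action at $(\pi,j)$. Utilities are the sums of the following transfers between the players, divided by $17$.

- On link $j$, the owner of $I_{j-1}$ receives $a_{j-1}a_j$.
- On every ticket in $(\pi,j)$, the owner of $I_j$ receives $8b_ja_j$, with $b_j$ evaluated at that ticket.
- The owner of $I_0$ receives $\zeta_\pi a_0$ on the probe at $h_0$, and $-\zeta_\pi a_0$ on the other probes.

Here $\zeta_\pi\in\{\pm1\}$ is the sign of $b_0$ at the probe at $h_0$, with ties broken arbitrarily. All utilities lie in $[-1,1]$.

One value of $\zeta_\pi$ is shared by paths of total weight at least $1/2$. Keep these paths, and replace the tickets of all others by termination with utility zero.

**Step 3: incentives.** Fix a retained path, and let $a_j\in[-1,1]$ now denote mean actions. Measure probabilities under $\mu$ in units of $X\lambda_\pi/K$. Link $j$ has mass $\rho^{j-1}$. The sources have total mass $\rho^kw(I_k)/\Delta_t(I_k)\le2\rho^k/\gamma$, and the probes have total mass $4K/\gamma$. The mass $M_j$ of $(\pi,j)$ therefore satisfies
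$$M_j\le2\rho^j\quad(0<j<k),\qquad M_j\le(4K+4)\rho^j/\gamma\quad(j\in\{0,k\}).$$

Let $r$ be the ratio of the probabilities of $(\pi,k)$ under $\mu$ and $\nu$. Counting only source tickets,
$$2M_k\delta_k\ge\frac{\rho^k}{\Delta_t(I_k)}\sum_{h\in I_k}t(h)|\mu(h)-r\nu(h)|\ge\rho^k.\tag{6}$$

Before division by $17$, the owner's conditional utility at $(\pi,j)$ is affine in $a_j$. Under $\mu$, the $\zeta_\pi$-transfers have mean zero. The coefficient of $a_j$ is thus $N_j(a)+4\delta_j$, where
$$N_j(a)=\big(\mathbf 1_{j<k}\,\rho^ja_{j+1}-\mathbf 1_{j>0}\,\rho^{j-1}a_{j-1}\big)/M_j.$$
Apart from the bet $8b_j$, the coefficient on each ticket lies in $[-1,1]$. Under $\nu$, the coefficient of $a_j$ is therefore at most $N_j(a)+2\delta_j-4\delta_j$. Equivalently, the coefficient of $-a_j$ is at least $N_j(-a)+2\delta_j$.

Consider the deviation to $+1$ under $\mu$, and to $-1$ under $\nu$. Both the mean actions of $\sigma$ and the *negated* mean actions of $\sigma'$ satisfy
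$$(1-a_j)(N_j(a)+2\delta_j)\le17\epsilon.$$
Set $a_{-1}=0$ and $a_{k+1}=1$. By (6), the mass bounds and $\epsilon\le10^{-6}\gamma$,
$$(1-a_j)\Big(a_{j+1}-\frac{a_{j-1}}\rho\Big)\le\frac{17\epsilon M_j}{\rho^j}\le
\begin{cases}\gamma/20,&0<j<k,\\ 1/10,&j\in\{0,k\}.\end{cases}\tag{7}$$

**Step 4: the first action is forced.** Suppose that a solution of (7) has $a_0\le1/2$. If $k\ge1$, the case $j=0$ gives $a_1\le1/2$. If $0<j<k$ and $a_{j-1},a_j\le1/2$, then
$$a_{j+1}\le\frac1{2\rho}+\frac\gamma{10}\le\frac12,$$
because $1/\rho\le1-\gamma/5$. Hence $a_{k-1},a_k\le1/2$, and this also holds when $k=0$. The left side of (7) at $j=k$ is then at least $1/4$, a contradiction.

So on every retained path, the mean action at $(\pi,0)$ exceeds $1/2$ under $\sigma$ and is below $-1/2$ under $\sigma'$.

**Step 5: the value.** On the probes at $h_0$, the coefficients $\zeta_\pi+8b_0$ have a common sign and absolute value at least $1$. These probes have total probability at least $\tau/4$. Their contribution to the value of $h_0$ thus changes by at least $\tau/68$. The contribution of all other tickets changes by at most $6\tau/K$. Therefore
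$$|v^\sigma(h_0)-v^{\sigma'}(h_0)|\ge\frac\tau{68}-\frac{6\tau}{1000}\ge\frac\tau{120}\ge\frac\Lambda{500}.\qquad∎$$

### A.3 Proof of Corollary 4.2

For each value of $s$, choose one profile with that value and a $0$-optimal extension of it. Let $\tilde v$ return the values of this extension. Theorem 1(i) gives the upper bound.

Conversely, two profiles with the same statistic receive the same prediction. If $s$ is $(\epsilon,\eta)$-sufficient, they have $\epsilon$-optimal extensions whose values on $Z$ differ by at most $2\eta$. Theorem 1(ii) gives the lower bound.

For the last claim, $0$-optimality is unaffected by rescaling the range, so the normalized range suffices. Suppose now that two positive ranges with the same statistic are not proportional. By connectivity, they are not proportional on some infoset. For $t\equiv1$, the right side of (1) is then positive for every nonempty $A$. Hence $\tau_\gamma\equiv1$ for small $\gamma$. Also $\theta>0$ everywhere, since the graph is connected and has at least two edges. Apply Theorem 1(ii) with $\epsilon=0$. ∎

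### A.4 Proof of Proposition 4.3

(i) Let $t$ be $\gamma$-feasible. Put $\omega(I)=e^{-\gamma d(I)}$, where $d(I)$ is the graph distance from $I$ to the nearer infoset of $h_0$. Integrating (1) over the sets $\{\omega>z\}$, $z>0$, gives
$$\gamma\sum_I\omega(I)w(I)\le\sum_{h}w(h)|\omega(I_h)-\omega(J_h)|+\sum_I\omega(I)\Delta_t(I),$$
where $I_h,J_h$ are the infosets of $h$.

We have $|\omega(I_h)-\omega(J_h)|\le\tanh(\gamma/2)(\omega(I_h)+\omega(J_h))$. So the first sum on the right is at most half of the left side. Since $\sum_I\omega(I)w(I)\ge2w(h_0)$,
$$\gamma\,t(h_0)\mu(h_0)\le\sum_I\omega(I)\Delta_t(I)\le\sum_I\omega(I)\sum_{g\in I}|\mu(g)-\nu(g)|.$$
Both infosets of $g$ have $d(I)\ge\mathrm{dist}(h_0,g)-1$, and $2e^\gamma\le6$. This proves (i).

(ii) Let $\rho=1+8\gamma$ and $M=\min_j\nu(h_j)\rho^{-j}$. Set $t(h_j)=M\rho^j/\nu(h_j)$, and $t=0$ off the chain. As the chain is shortest, $h_0,\dots,h_{d-1}$ form a simple path with vertices $I_0,\dots,I_d$, where $g\in I_d$. Moreover,
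$$\Delta_t(I_d)=\min_{r\ge0}\big(M\rho^{d-1}|1-r|+M\rho^dr\big)=w(I_d).$$

Send $w(h_j)/2$ from $I_{j+1}$ to $I_j$ for each $j<d$. Then $I_0$ and $I_d$ can each consume half of their mass. An interior vertex can consume the fraction $(\rho-1)/(2(\rho+1))$ of its mass, which is at least $\gamma$ for $\gamma\le1/4$. So $t$ is $\gamma$-feasible. ∎

### A.5 Proof of Theorem 2

For $m(I)>0$, write $p=\mu(\cdot|I)$ and $p'=\nu(\cdot|I)$. We use the following fact:
$$c(h)\text{ lies between }m(I)p(h)\text{ and }m(I)p'(h)\qquad(h\in I).\tag{8}$$
Indeed, if $\mu(I)\le\nu(I)$, these two numbers are $\mu(h)$ and a number at most $\nu(h)$. The other case is symmetric.

**Part (i).** Let $A$ attain $\kappa$. Consider two copies of the play below $S$, weighted by $\mu$ and by $\nu$. Each $I\notin A$ has a separate agent in each copy, who maximizes utility in that copy. Each $I\in A$ has one agent, who uses the same $x_I$ in both copies and maximizes the sum of the two weighted utilities.

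Take an equilibrium. The value of $h_0$ is the same in both copies. Infosets outside $A$, and infosets with $m(I)=0$, contribute nothing to either gap.

For any other $I$, let $U$ and $U'$ be the conditional utilities in the two copies, as functions of $x_I$. The opponent plays identically in both copies except on $\partial A$. Hence
$$\|U-U'\|_\infty\le B:=2\delta(I)+2\sum_{h\in I\cap\partial A}\min\{p(h),p'(h)\}.$$

The agent maximizes $\lambda U+(1-\lambda)U'$, where $\lambda=\mu(I)/(\mu(I)+\nu(I))$. Its regret for $U$ is thus at most $2(1-\lambda)B$. By (8), its contribution to the gap at $\mu$ is at most
$$2\mu(I)(1-\lambda)B\le2m(I)B\le4m(I)\delta(I)+4c(I\cap\partial A).$$
The same bound holds at $\nu$. Summing over $A$ gives $4\kappa$.

**Part (ii).** Write $\theta=\theta(h_0)$. For each infoset $I$ of $h_0$, put $\theta_I=1-\min\{p(h_0),p'(h_0)\}$. Name the two infosets $I_0,J_0$ so that $\theta_{I_0}\ge\theta_{J_0}$.

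*The flow.* Give the histories capacities $c$, and give each $I$ supply $m(I)\delta(I)$. By max-flow min-cut, the maximum flow into a single infoset is the least cost of a set containing it. We may assume that no flow leaves the sink. There are two cases.

- Suppose that $\theta_{J_0}\le1/3$, and write $m=m(J_0)$. Then $\delta(J_0)\le\theta_{J_0}$, $c(J_0\setminus\{h_0\})\le m\theta_{J_0}$ and $c(h_0)\ge m(1-\theta_{J_0})$. Adding $J_0$ to a set that contains $I_0$ therefore does not increase its cost. So the maximum flow into $I_0$ is $\kappa$. The edge $h_0$ carries at most $2m\theta_{J_0}\le3\theta c(h_0)$.
- Suppose that $\theta_{J_0}>1/3$. Cost is subadditive under unions, so one of the two infosets can receive flow at least $\kappa/2$. Rename it $I_0$. The edge $h_0$ carries at most $c(h_0)\le3\theta c(h_0)$.

In both cases, a flow of value $F\ge\kappa/2$ enters $I_0$, we have $\theta_{I_0}\ge\theta/3$, and $h_0$ carries at most $3\theta c(h_0)$. Let $\psi_I(h)\in[-1,1]$ be the net flow into $I$ along $h$ divided by $c(h)$, or zero if $c(h)=0$.

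*The game.* Let $b_I$ be given by Lemma A.1, with $b_I=0$ if $m(I)=0$. On $I_0$, define
$$q(h)=\zeta\big(\mathbf 1_{h=h_0}-1+\theta_{I_0}\big),$$
where $\zeta\in\{\pm1\}$ is the sign of $p(h_0)-p'(h_0)$, arbitrary in a tie. Then $\mathbf E_pq\ge0\ge\mathbf E_{p'}q$ and $|q(h_0)|=\theta_{I_0}$. Put $\ell_I=6b_I$ for $I\ne I_0$, and $\ell_{I_0}=6b_{I_0}+120q$.

At each $I$, the owner chooses $a_I\in\{\pm1\}$. At a history $h$ with infosets $I,J$, the owner of $I$ receives
$$\big(\psi_I(h)a_Ia_J+\ell_I(h)a_I-\ell_J(h)a_J\big)/133.$$
This defines a zero-sum game with utilities in $[-1,1]$.

*The gap.* Put $\alpha_I=\mathbf E_p[\psi_I+\ell_I]$. By (8), $\sum_{h\in I}|m(I)p(h)-c(h)|\le2m(I)\delta(I)$. The net inflow at $I$ is at least $F\mathbf 1_{I=I_0}-m(I)\delta(I)$, and the bet contributes $3\delta(I)$ to $\alpha_I$. Hence
$$m(I)\alpha_I\ge F\mathbf 1_{I=I_0}.$$
If $\mu(I)>0=m(I)$, then $\alpha_I=0$.

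Let $a_I$ now be the mean actions of $\sigma$, and let $\sigma^*$ play $+1$ everywhere. Write $u$ for player 1's utility below $S$, weighted by $\mu$. Then
$$\mathrm{gap}_\mu(\sigma)\ge u(\sigma_1^*,\sigma_2)-u(\sigma_1,\sigma_2^*)=\frac1{133}\sum_I\mu(I)\alpha_I(1-a_I)\ge\frac{\kappa(1-a_{I_0})}{266}.$$
A gap of at most $\kappa/532$ forces $a_{I_0}\ge1/2$. At $\nu$, use $\mathbf E_{p'}[\psi_I-\ell_I]$ and the profile that plays $-1$ everywhere. The same argument forces $a_{I_0}\le-1/2$ under $\sigma'$.

*The value.* Before division by $133$, the term $120q(h_0)a_{I_0}$ changes by at least $40\theta$. In either extension, the other terms at $h_0$ total at most $3\theta+6\theta+6\theta$ in absolute value. The values therefore differ by at least $10\theta/133\ge\theta/14$. ∎

### A.6 Proofs of Corollaries 4.4 and 4.5

*Corollary 4.4.* The gap is a sum of two best-response values, so it is continuous and convex in $x$. For each trunk profile, the extensions with gap at most $4\kappa(s)$ thus form a nonempty compact convex set. Their values at $h_0$ form a compact interval.

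By Theorem 2(i), the intervals of profiles with the same statistic intersect pairwise. They therefore have a common point, which proves the first claim. The second follows from Theorem 2(ii), since $\kappa(h_0)>0$ implies $\theta(h_0)>0$. ∎

*Corollary 4.5.* Here $c=\nu$ except at $g$. The supply $m(I)\delta(I)$ vanishes unless $g\in I$, in which case it equals $\nu(g)\nu(I\setminus\{g\})/\nu(I)$. This lies between one half of $\min\{\nu(g),\nu(I\setminus\{g\})\}$ and that minimum.

A zero-cost set containing the infosets of $h_0$ would contain the whole component of $h_0$ in the graph without $g$. By connectivity, that component includes an infoset of $g$ with positive supply. So $\kappa(h_0)>0$, and hence $\theta(h_0)>0$.

Now assume that $h_0$ and $g$ share no infoset. Let $A$ attain $\kappa(h_0)$. Start with $\partial A\setminus\{g\}$. For each $I\in A$ containing $g$, add the lighter of $\{g\}$ and $I\setminus\{g\}$. The resulting set avoids $h_0$, meets every chain from $h_0$ to $g$, and has mass at most $2\kappa(h_0)$.

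Conversely, let $C$ attain $\mathrm{cut}(h_0,g)$. If $g\in C$, then $\mathrm{cost}(\mathcal J)\le2\nu(g)\le2\nu(C)$. Otherwise, let $A$ be the vertex set of the component of $h_0$ in the graph without $C$. It contains no infoset of $g$, and $\partial A\subset C$. So $\mathrm{cost}(A)\le\nu(C)$. ∎

## References

1. V. Kovařík, D. Seitz, V. Lisý, J. Rudolf, S. Sun, K. Ha. Value functions for depth-limited solving in zero-sum imperfect-information games. *Artificial Intelligence* 314, 2023. arXiv:1906.06412.
2. M. Moravčík et al. DeepStack: Expert-level artificial intelligence in heads-up no-limit poker. *Science* 356, 2017.
3. B. H. Zhang, T. Sandholm. Subgame solving without common knowledge. *NeurIPS*, 2021. arXiv:2106.06068.
4. D. Gale. A theorem on flows in networks. *Pacific Journal of Mathematics* 7, 1957.
5. A. J. Wiggers, F. A. Oliehoek, D. M. Roijers. Structure in the value function of two-player zero-sum games of incomplete information. arXiv:1606.06888, 2016.
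6. H. Kao, V. Subramanian. Common information based approximate state representations in multi-agent reinforcement learning. arXiv:2110.12603, 2021.
7. A. Rubinstein. The electronic mail game: Strategic behavior under "almost common knowledge". *American Economic Review* 79, 1989.
8. D. Monderer, D. Samet. Approximating common knowledge with common beliefs. *Games and Economic Behavior* 1, 1989.
9. A. Kajii, S. Morris. Payoff continuity in incomplete information games. *Journal of Economic Theory* 82, 1998.
10. D. Bergemann, S. Morris, R. Veiel. A strategic topology on information structures. arXiv:2411.09149, 2024.
11. F. Gensbittel, M. Pęski, J. Renault. Value-based distance between information structures. *Theoretical Economics* 17, 2022. arXiv:2109.06656.
12. I. Ekeland. On the variational principle. *Journal of Mathematical Analysis and Applications* 47, 1974.
13. Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences* 68, 2004.
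14. S. Morris. Trade with heterogeneous prior beliefs and asymmetric information. *Econometrica* 62, 1994.
15. J. M. Combes, L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Communications in Mathematical Physics* 34, 1973.
16. P. Rebeschini, S. Tatikonda. Locality in network optimization. *IEEE Transactions on Control of Network Systems* 6, 2019.
17. B. von Stengel. Efficient computation of behavior strategies. *Games and Economic Behavior* 14, 1996.
18. J. Nash. Non-cooperative games. *Annals of Mathematics* 54, 1951.
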